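\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ox}{\otimes}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Worst-Case Distributed Quantum Inner Product Estimation\\ with Multilevel Randomized Measurements}
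\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In distributed inner product estimation (DIPE), two platforms measure unknown $n$-qubit states $\rho$ and $\sigma$ separately and estimate $\tr[\rho\sigma]$ from the outcomes.
For local Clifford and brickwork circuits, Zheng \emph{et al.} bounded the sample complexity on average over Haar random states and left the worst case open.
At constant accuracy, the best worst-case bound obtained since then for single-qubit Pauli measurements is $\tilde\cO(\sqrt{4^n})$.
We show that $\cO(n^2\sqrt{3^n}/\varepsilon^2)$ copies suffice for additive error $\varepsilon$ with the local Clifford ensemble, for every pair of states.
The brickwork ensemble of any positive depth needs only $\cO(n^2\sqrt{2.83^n}/\varepsilon^2)$ copies.
Both bounds are cases of one theorem, which also contains the $\cO(\sqrt{2^n})$ bound for the global Clifford ensemble.
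All bases are drawn in advance, and each platform chooses its number of shots from its own data.
If the shot numbers are also fixed in advance, we obtain $\tilde\cO(\sqrt{3.596^n})$ copies for local Clifford and $\tilde\cO(\sqrt{3.34^n})$ for local Haar measurements.
A key step is a proof that the largest fourth moment of the local Clifford estimator is exactly $(3/2)^n$, which answers a question of Huang, Wang and Xu.
\end{abstract}

\maketitle

\section{Introduction}

Quantum processors are now built on many physical platforms, and the states they prepare can be too complex to simulate.
One way to gain confidence in two such devices is to compare them with each other.
The basic quantity in this \emph{cross-platform verification} is the overlap $\tr[\rho\sigma]$ of their output states.
Estimating it without a quantum link is called \emph{distributed inner product estimation} (DIPE).

Elben \emph{et al.}~\cite{elben} showed how to obtain the overlap by measuring both states in the same random bases, and Zhu \emph{et al.}~\cite{zhuexp} carried out such comparisons between different quantum computers.
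Anshu, Landau and Liu~\cite{anshu} proved that $\Theta(\sqrt{2^n})$ copies are necessary and sufficient at constant accuracy when the measurements are unrestricted.
Zheng \emph{et al.}~\cite{zheng} then turned to structured circuits.
They showed that the global Clifford ensemble attains this rate for all states.
For brickwork and local ensembles they proved the bounds $\cO(\sqrt{2.18^n})$ and $\cO(\sqrt{2.5^n})$ on average over Haar random states.
For the local Clifford ensemble they also obtained $\cO(\sqrt{4.5^n})$ on stabilizer product states, and posed the worst case as an open problem.
More recently, Cho, Oh and Kim~\cite{cho} matched the global Clifford rate for purity estimation with two layers of multi-qubit Clifford gates.

The known worst-case guarantees for single-qubit measurements are much weaker.
Improving a bound of $\cO(\sqrt{6^n})$ by Wu \emph{et al.}~\cite{wu}, Huang, Wang and Xu~\cite{hwx} proved $\cO(\sqrt{5.25^n})$ for the local Clifford ensemble and $\cO(\sqrt{4^n})$ for the local Haar ensemble.
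They refine the Haar bound in an appendix, but no variance bound for their estimator can go below $\sqrt{3.6^n}$ (see Corollary~\ref{cor:single}).
The Frobenius distance estimator of Grewal \emph{et al.}~\cite{grewal} gives, by polarization, a DIPE protocol with $\tilde\cO(\sqrt{4^n}/\varepsilon^2)$ Pauli measurements.
Acharya \emph{et al.}~\cite{adly} obtained $\cO(\sqrt{7.5^n}/\varepsilon+2^{0.9675n}/\varepsilon^2)$, which is better when $\varepsilon$ is exponentially small.
Two questions arise:
(i) How far below the dimension $2^n$ can Pauli measurements and constant-depth circuits go for \emph{arbitrary} states?
(ii) Are stabilizer product states the worst inputs for the usual local Clifford estimator?
The second question is stated as open in~\cite{hwx}.

In this work, we give exponentially improved bounds for the first question and answer the second in the affirmative.
Our main result, Theorem~\ref{thm:main}, covers every ensemble whose last layer consists of independent $k$-qubit random Clifford gates.
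It gives the worst-case sample complexity $\cO(n^2\sqrt{3^n})$ for the local Clifford ensemble and $\cO(n^2\sqrt{2.83^n})$ for brickwork ensembles of any positive depth.
Its case $k=n$ is the worst-case sample complexity bound of~\cite[Theorem~12]{zheng}.
The gain comes from how the shots are distributed.
The usual estimator needs many bases, because rare bases can carry a large signal, and it needs many shots per basis, because typical bases carry a small one.
Since a large signal can be recognized from few shots, the two costs need not be multiplied.

Trading the number of trials against the effort per trial over dyadic scales is a classical idea~\cite{levin,ako}.
We take from Grewal \emph{et al.}~\cite[Section~2.2]{grewal} the device of assigning each setting to exactly one level and then estimating its contribution from fresh samples.
They apply it to single Pauli observables.
Acharya \emph{et al.}~\cite{mixedness} test for the maximally mixed state by searching for Pauli bases in which a statistic exceeds a threshold.
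Importance sampling of bases~\cite{rath} and adaptive balancing of bases against shots~\cite{niu} have also been proposed for purity estimation.
To handle whole bases and two arbitrary states we need two further ingredients.
One is a way to cope with shot noise that is unknown and varies exponentially from basis to basis.
The other is the sharp fourth-moment inequality of Theorem~\ref{thm:fourth}.

Section~\ref{sec:framework} describes the protocol and states the main theorem.
Sections~\ref{sec:brickwork} and~\ref{sec:clifford} treat brickwork and Clifford ensembles.
Section~\ref{sec:design} shows that the $2$-design property alone gives no such guarantee.
All proofs are in the appendices.

\section{General Framework for Multilevel DIPE}
\label{sec:framework}

Two platforms hold copies of $n$-qubit states $\rho$ and $\sigma$ and share a list of independent unitaries drawn from an ensemble $\cE$.
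A shot applies one such $U$ to a fresh copy and measures in the computational basis.
The outcome distributions on $\{0,1\}^n$ are
\begin{equation}
p_U(\ba):=\bra{\ba}U\rho U^\dagger\ket{\ba},\qquad q_U(\bb):=\bra{\bb}U\sigma U^\dagger\ket{\bb}.
\end{equation}
We say that $M$ copies \emph{suffice} if, for all $\rho$ and $\sigma$, each platform uses at most $M$ copies and the output is within $\varepsilon$ of $\tr[\rho\sigma]$ with probability at least $1-\delta$.
Throughout, $\varepsilon,\delta\in(0,1)$, and the constants in our theorems are absolute.

\subsection{Protocol}

Let $f$ be a real function of two outcomes, called the \emph{classical function}.
For batches $\ba_1,\dots,\ba_m$ and $\bb_1,\dots,\bb_{m'}$ of outcomes, define the \emph{cross statistic} and the \emph{self statistic} by
\begin{equation}
\bX:=\frac{1}{mm'}\sum_{i,j}f(\ba_i,\bb_j),\qquad
\hat\alpha:=\frac{1}{m(m-1)}\sum_{i\ne j}f(\ba_i,\ba_j).
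\label{eq:statistics}
\end{equation}
The protocol of~\cite{elben,zheng,hwx} averages $\bX$ over unitaries, with a common batch size $m=m'$.
We call it the \emph{single-level} protocol and write $\bX_m$ for its statistic.

The multilevel protocol has integer parameters $L,N\ge1$, and we put $R:=16L+1$.
A \emph{round of level} $j\in\{0,\dots,L\}$ uses one new unitary $U\sim\cE$ and has three steps.

\textbf{Step 1.} Shot Scale:
Each platform chooses its own number $h$ by one of the rules in Section~\ref{sec:sample}, and sets $m_i:=\lceil 32h/2^i\rceil$ for $0\le i\le L$.
The rule does not depend on $j$.

\textbf{Step 2.} Randomized Measurements:
For every $i$ with $\max\{j,1\}\le i\le L$, each platform records $R$ test batches of $m_i$ shots.
It then records one final batch of $m_j$ shots.

\textbf{Step 3.} Classical Post-processing:
For each such $i$ and each platform, take the median of the $R$ self statistics.
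Test $i$ \emph{fires} if at least one of the two medians is at least $2^i$.
The round is accepted if no test $i>j$ fires and, when $j\ge1$, test $j$ fires.
The output $\bY_j$ is the cross statistic of the two final batches if the round is accepted, and $0$ otherwise.

We run $2^jN$ independent rounds of each level $j$ and return
\begin{equation}
\hat\omega:=\sum_{j=0}^{L}\frac{1}{2^jN}\sum_{t=1}^{2^jN}\bY_j^{(t)}.
\end{equation}
Higher levels thus use more bases and fewer shots per basis.
The platforms exchange no messages until all measurements are finished.

\subsection{Classical Function}

We regard $f$ as a matrix and distributions as column vectors.

\begin{definition}
The pair $(\cE,f)$ is \emph{admissible} if $f$ is real symmetric and positive semidefinite, $f(\ba,\ba)=2^n$ for all $\ba$, and $\E_U\,p_U^Tfq_U=\tr[\rho\sigma]$ for all states $\rho,\sigma$.
\end{definition}

The \emph{signal} and the \emph{noise} of a distribution $p$ are
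\begin{equation}
\alpha(p):=\sum_{\ba,\bb}p(\ba)p(\bb)f(\ba,\bb),\qquad
s(p):=\Big(\sum_{\ba,\bb}p(\ba)p(\bb)f(\ba,\bb)^2\Big)^{1/2}.
\end{equation}
These two numbers control both statistics in a fixed basis.

\begin{lemma}
\label{lem:onebasis}
Let $f$ be any real symmetric positive semidefinite matrix, and let the samples $\ba_i\sim p$ and $\bb_j\sim q$ in Eq.~\eqref{eq:statistics} be independent.
Then $\E\,\bX=p^Tfq$ and
\begin{equation}
\E\,\bX^2\le\Big(\alpha(p)+\frac{s(p)}{m}\Big)\Big(\alpha(q)+\frac{s(q)}{m'}\Big).
\label{eq:cross}
\end{equation}
If $m\ge2$, then $\E\,\hat\alpha=\alpha(p)$.
For odd $R$, with probability at least $1-e^{-R/8}$, the median $\hat\alpha_{\rm med}$ of $R$ independent copies of $\hat\alpha$ satisfies
\begin{equation}
|\hat\alpha_{\rm med}-\alpha(p)|\le\frac{\alpha(p)}{2}+\frac{16\,s(p)}{m}.
\label{eq:self}
\end{equation}
\end{lemma}

See Appendix~\ref{app:framework} for the proof.

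\subsection{Sample Complexity}
\label{sec:sample}

Let $(\cE,f)$ be admissible, and let $B$ and $A_r$, for $r\ge1$, be known numbers such that
\begin{equation}
\E_U\,\alpha(p_U)^2\le B,\qquad \E_U\,s(p_U)^{2r}\le A_r\qquad\text{for every state }\rho.
\label{eq:moments}
\end{equation}
The numbers $A_1$ and $B$ bound the coefficients of the second and fourth variance terms in~\cite[Lemma~3]{zheng}.
We have $|f|\le2^n$ and $\E_U\alpha(p_U)=\tr[\rho^2]$.
Hence $B\ge1$, and we may and do assume $B\le2^n$ and $A_1\le4^n$.
We always take $L:=\max\{1,\lceil\log_2B\rceil\}$, so that $B\le2^L\le2B$.

Let $h_\rho$ and $h_\sigma$ be the shot scales of the two platforms in a round.
The amount by which they fall short of the noise is measured by
\begin{equation}
\theta:=\max\Big\{1,\frac{s(p_U)}{h_\rho},\frac{s(q_U)}{h_\sigma}\Big\},\qquad
\kappa:=2^L\,\E\big[\theta^2\,\ind\{\theta>1\}\big].
\end{equation}

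\begin{lemma}
\label{lem:variance}
Suppose that $h_\rho,h_\sigma\ge B$ always.
Then $\E\,\hat\omega=\tr[\rho\sigma]$ and
\begin{equation}
\Var(\hat\omega)\le\frac{528+76\kappa}{N}.
\end{equation}
In Step~2, a platform with shot scale $h$ uses at most $34(2R+1)(L+1)N\,\E h$ copies in expectation, summed over all rounds.
\end{lemma}

We use two rules for Step~1, both of which ensure $\kappa\le2$.
\begin{enumerate}
\item \emph{Pilot rule.}
Let $\Lambda:=\sqrt{\max\{A_1,2^nB\}}$.
The platform records $R$ extra batches of $\lceil64\cdot2^n/\Lambda\rceil$ shots with the unitary of the round.
It computes their self statistics with the entrywise square $f^2$ in place of $f$, takes the median $T$, and sets $h:=\max\{\Lambda,2\sqrt T\}$.
\item \emph{Fixed rule.}
For a chosen $r\ge1$, set $h:=\max\{B,(2BA_r)^{1/(2r)}\}$.
The whole protocol is then nonadaptive.
\end{enumerate}

\begin{theorem}
\label{thm:general}
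Let $(\cE,f)$ be admissible and satisfy Eq.~\eqref{eq:moments}.
With the pilot rule,
\begin{equation}
\cO\Big(L^2\sqrt{A_1+2^nB}\;\frac{\log(2/\delta)}{\varepsilon^2}\Big)
\label{eq:pilotbound}
\end{equation}
copies suffice.
With the fixed rule, $\cO\big(L^2\max\{B,(BA_r)^{1/(2r)}\}\,\varepsilon^{-2}\log(2/\delta)\big)$ copies suffice.
\end{theorem}

Both statements are proved in Appendix~\ref{app:framework}.
The corresponding cost of the single-level protocol is of order $\sqrt{A_1B}$.
In Eq.~\eqref{eq:pilotbound}, the two moments enter through a sum.

\subsection{Worst-case Sample Complexity}

\begin{definition}
Let $k$ divide $n$, and fix a partition of the qubits into blocks of size $k$.
A \emph{$k$-block ensemble} is the distribution of $U=VW$, where $V$ applies an independent uniformly random Clifford gate to each block, and $W$ is an arbitrary random unitary independent of $V$.
Its classical function is
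\begin{equation}
f_k(\ba,\bb):=\prod_{\text{blocks }c}\big[(2^k+1)\,\delta_{\ba_c,\bb_c}-1\big].
\end{equation}
\end{definition}

The functions $f_1$ and $f_n$ are those of~\cite{elben}.
We can now state our main result.

\begin{theorem}
\label{thm:main}
Let $\beta_k:=3\cdot2^k/(2^k+2)$.
For every $k$-block ensemble, and for arbitrary $n$-qubit states $\rho$ and $\sigma$,
\begin{equation}
\cO\Big(\Big(\frac nk\Big)^2\sqrt{2^n\beta_k^{\,n/k}}\;\frac{\log(2/\delta)}{\varepsilon^2}\Big)
\end{equation}
copies suffice for DIPE with the pilot rule.
The square root equals $\sqrt{3^n}$ for $k=1$, $8^{n/4}<\sqrt{2.83^n}$ for $k=2$, and $\cO(\sqrt{2^n})$ for $k=n$.
\end{theorem}

The proof, in Appendix~\ref{app:clifford}, combines Theorem~\ref{thm:general} with the moment bounds of the next two sections.

\section{DIPE with Brickwork Ensembles}
\label{sec:brickwork}

Let $n$ be even, and let $\cB_d$ be the periodic brickwork ensemble of~\cite{zheng} with $d\ge1$ layers of random two-qubit Clifford gates.
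Taking $V$ to be the last layer shows that $\cB_d$ is a $2$-block ensemble.
The moments of block ensembles are bounded as follows (see Appendix~\ref{app:brickwork}).

\begin{lemma}
\label{lem:block}
Every $k$-block ensemble is admissible with $f_k$, and one may take $A_1=(2^{k+1}-1)^{n/k}$.
If $k\ge2$, one may also take $B=\beta_k^{\,n/k}$.
\end{lemma}

For $\cB_d$ this gives $A_1=7^{n/2}$ and $B=2^{n/2}$.
The single-level bound is then $14^{n/4}\approx\sqrt{3.74^n}$, whereas Theorem~\ref{thm:main} gives $\cO(n^2\sqrt{2.83^n})$.
The latter holds already for one layer of two-qubit gates, and for all input states.

\section{DIPE with Clifford Ensembles}
\label{sec:clifford}

\subsection{Global Clifford Ensemble}

The ensemble $\Cl_n$ is an $n$-block ensemble, with $B<3$ and $L\le2$.
Theorem~\ref{thm:main} therefore recovers the $\cO(\sqrt{2^n})$ bound of~\cite{zheng} with no polynomial overhead.
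This dependence on $n$ is optimal~\cite{anshu}.

\subsection{Local Clifford Ensemble}

The ensemble $\Cl_1^{\ox n}$ measures each qubit in a uniformly random Pauli basis.
For $k=1$, the argument behind Lemma~\ref{lem:block} yields only $B=2^n$.
Huang, Wang and Xu~\cite[Theorem~3]{hwx} proved the bound $(7/4)^n$ for all states and $(3/2)^n$ for identical pure stabilizer states.
We show that the latter value is the maximum over all states.

\begin{theorem}
\label{thm:fourth}
For $\Cl_1^{\ox n}$ and all $n$-qubit states $\rho,\sigma$,
\begin{equation}
\E_U\big(p_U^Tf_1q_U\big)^2\le(3/2)^n.
\end{equation}
Equality holds when $\rho=\sigma$ is a pure stabilizer product state.
Consequently, one may take $B=(3/2)^n=\beta_1^n$ for every $1$-block ensemble.
\end{theorem}

The proof is in Appendix~\ref{app:clifford}.
It is an induction on $n$, applied to all rank-one operators $\ket\psi\!\bra\phi$ rather than only to states.
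The sharp constant is needed for Theorem~\ref{thm:main}, since it makes $2^nB$ equal to $A_1=3^n$.
It also settles the worst case of the variance analysis in~\cite{zheng}.

\begin{corollary}
\label{cor:single}
For the single-level protocol with $\Cl_1^{\ox n}$ and all states,
\begin{equation}
\Var(\bX_m)\le\Big(\sqrt{1.5^n}+\frac{\sqrt{3^n}}{m}\Big)^2.
\end{equation}
Hence $\cO(\sqrt{4.5^n}/(\delta\varepsilon^2))$ copies suffice for that protocol.
Conversely, for $\rho=\sigma=\ket0\!\bra0^{\ox n}$, the quantity $\min_m m\Var(\bX_m)$ is $\Omega(\sqrt{4.5^n})$ for $\Cl_1^{\ox n}$ and $\Omega(\sqrt{3.6^n})$ for the local Haar ensemble.
\end{corollary}

A single-level mean with variance at most $\varepsilon^2$ uses at least $m\Var(\bX_m)/\varepsilon^2$ copies.
Theorem~\ref{thm:main} is exponentially below both of these limits.
The limits can be passed even without adapting the number of shots.

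\begin{theorem}
\label{thm:fixed}
With all bases and shot numbers fixed in advance, $\cO(n^2\sqrt{c^{\,n}}\,\varepsilon^{-2}\log(2/\delta))$ copies suffice, where
\begin{equation}
c=\begin{cases}
(2673/16)^{1/4}<3.596&\text{for the local Clifford ensemble},\\
(864/7)^{1/4}<3.34&\text{for the local Haar ensemble}.
\end{cases}
\end{equation}
\end{theorem}

Both results are proved in Appendix~\ref{app:clifford}.
The Haar case of Theorem~\ref{thm:fixed} uses the bound $\E_U(p_U^Tf_1q_U)^2\le(4/3)^n$, which holds for that ensemble and all states by~\cite[Theorem~6]{hwx}.

\section{DIPE with Unitary 2-design Ensembles}
\label{sec:design}

Zheng \emph{et al.}~\cite[Lemma~6]{zheng} showed that unitary $2$-designs have average sample complexity $\cO(\sqrt{2^n})$.
Every $2$-design also admits $A_1<2^{n+1}$ with the function $f_n$, so one might hope to remove the term $2^nB$ from Theorem~\ref{thm:general}.
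A standard $2$-design rules this out.

\begin{proposition}
\label{prop:design}
For every $n$, there is an exact unitary $2$-design $\cE$ with the following property.
Suppose that a protocol measures single copies in the bases $\{U^\dagger\ket{\ba}\}_{\ba}$, with $U$ chosen adaptively from the support of $\cE$, and achieves $\varepsilon<1/2$ and $\delta=1/3$ with $M$ copies per platform.
Then $M\ge(2^n+1)/6$.
\end{proposition}

See Appendix~\ref{app:design} for the proof.
For this ensemble, Eq.~\eqref{eq:pilotbound} with $B=2^n$ is optimal at constant accuracy up to the factor $L^2=n^2$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}
\toprule
 & & \multicolumn{3}{c}{\textbf{Worst case}}\\ \cmidrule(l){3-5}
\textbf{Ensemble} & \textbf{Average}~\cite{zheng} & Earlier work & Fixed rule & Pilot rule\\
\midrule
local Clifford & $\sqrt{2.5^n}$ & $\sqrt{5.25^n}$~\cite{hwx}, $\sqrt{4^n}$~\cite{grewal} & $\sqrt{3.596^n}$ & $\sqrt{3^n}$\\
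local Haar & $\sqrt{2.5^n}$ & $\sqrt{4^n}$~\cite[Theorem~6]{hwx} & $\sqrt{3.34^n}$ & $\sqrt{3^n}$\\
brickwork, $d\ge1$ & $\sqrt{2.18^n}$ & -- & -- & $\sqrt{2.83^n}$\\
global Clifford & $\sqrt{2^n}$ & $\sqrt{2^n}$~\cite{zheng} & $\sqrt{2^n}$ & $\sqrt{2^n}$\\
\bottomrule
\end{tabular}
\caption{Upper bounds on the number of copies per platform at constant accuracy and confidence, up to factors polynomial in $n$. The last two columns are from this work.}
\label{tab:summary}
\end{table}

\section{Conclusions}

We showed that DIPE of arbitrary states takes $\cO(n^2\sqrt{3^n})$ copies with single-qubit Pauli measurements, and $\cO(n^2\sqrt{2.83^n})$ copies with brickwork circuits of any positive depth.
We also determined the largest fourth moment of the local Clifford estimator exactly.
Table~\ref{tab:summary} compares these bounds with earlier ones.
The same bounds apply to purity estimation, by taking $\sigma=\rho$, and to fidelity estimation with a known pure target, by simulating one platform classically.

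Several questions remain.
We have not proved a matching lower bound, and we do not know whether the average-case rates $\sqrt{2.5^n}$ and $\sqrt{2.18^n}$ can be reached for all states.
It is also open whether $\sqrt{3^n}$ is attainable with shot numbers fixed in advance.
Finally, our constants are not optimized, and we have not determined the system size at which the multilevel protocol becomes preferable in practice.

\appendix
\newpage
\begin{center}{\large\bf Supplemental Material}\end{center}

The proofs are arranged as follows.
\begin{itemize}
\item \textbf{Appendix~\ref{app:framework}}: the multilevel protocol (Lemmas~\ref{lem:onebasis} and~\ref{lem:variance}, Theorem~\ref{thm:general}).
\item \textbf{Appendix~\ref{app:brickwork}}: moments of block and brickwork ensembles (Lemma~\ref{lem:block}).
\item \textbf{Appendix~\ref{app:clifford}}: the fourth-moment inequality, the main theorem, and the nonadaptive bounds.
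\item \textbf{Appendix~\ref{app:design}}: the lower bound for a unitary $2$-design.
\end{itemize}

\section{General Framework for Multilevel DIPE}
\label{app:framework}

\subsection{Statistics in a Fixed Basis}

\begin{proof}[Proof of Lemma~\ref{lem:onebasis}]
Write $f(\ba,\bb)=\varphi_{\ba}^T\varphi_{\bb}$ with real vectors $\varphi_{\ba}$.
Put $\mu:=\E_{\ba\sim p}\varphi_{\ba}$ and $\Sigma:=\E_{\ba\sim p}\varphi_{\ba}\varphi_{\ba}^T$.
Then $\|\mu\|^2=\alpha(p)$, and the Frobenius norm of $\Sigma$ is $s(p)$.
The empirical mean $\hat\mu:=m^{-1}\sum_i\varphi_{\ba_i}$ satisfies
\begin{equation}
\E\,\hat\mu\hat\mu^T=\Big(1-\frac1m\Big)\mu\mu^T+\frac{\Sigma}{m},
\label{eq:secondmoment}
\end{equation}
and this matrix has Frobenius norm at most $\alpha(p)+s(p)/m$.
Define $\hat\nu$ in the same way from the $\bb_j$.
Then $\bX=\hat\mu^T\hat\nu$.
By independence, $\E\bX=p^Tfq$ and $\E\bX^2=\tr[(\E\hat\mu\hat\mu^T)(\E\hat\nu\hat\nu^T)]$.
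The Cauchy--Schwarz inequality gives Eq.~\eqref{eq:cross}.

For the self statistic, abbreviate $\alpha=\alpha(p)$ and $s=s(p)$.
It is the average of $f(\ba_i,\ba_j)$ over $\binom m2$ unordered pairs, so its mean is $\alpha$.
Each term has variance at most $s^2$, and terms with disjoint pairs are independent.
Each pair shares exactly one index with $2(m-2)$ other pairs, and the covariance of two such terms is $\mu^T\Sigma\mu-\alpha^2\le\alpha s$.
Therefore
\begin{equation}
\Var(\hat\alpha)\le\frac{2s^2+4(m-2)\alpha s}{m(m-1)}\le\frac{4s^2}{m^2}+\frac{4\alpha s}{m}\le\frac14\Big(\frac\alpha2+\frac{16s}{m}\Big)^2 .
\end{equation}
By Chebyshev's inequality, one copy of $\hat\alpha$ violates the bound in Eq.~\eqref{eq:self} with probability at most $1/4$.
The median violates it only if at least half of the $R$ copies do.
By Hoeffding's inequality, this has probability at most $e^{-2R(1/4)^2}=e^{-R/8}$.
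\end{proof}

\subsection{Mean, Variance and Cost}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
Let $H:=(U,h_\rho,h_\sigma)$ be the data fixed in Step~1.
Its distribution is the same at every level.
Since $h\ge B\ge2^{L-1}$, we have $32h/2^i\ge16$, and hence
\begin{equation}
16\le m_i\le34h/2^i\qquad(0\le i\le L).
\label{eq:batch}
\end{equation}

\emph{Mean.}
Consider an imaginary round in which all tests $1,\dots,L$ are performed.
Let $J$ be the largest index of a test that fires, with $J=0$ if none does.
The event $\{J=j\}$ depends only on the tests $i\ge\max\{j,1\}$, and it is exactly the acceptance condition at level $j$.
So $\bY_j$ is distributed as $\bX^{[j]}\ind\{J=j\}$, where $\bX^{[j]}$ is the cross statistic of the final batches of level $j$.
Given $H$, the variable $\bX^{[j]}$ is independent of $J$ and has mean $p_U^Tfq_U$.
Thus
\begin{equation}
\E\,\hat\omega=\sum_{j=0}^L\E\big[p_U^Tfq_U\,\Pr\{J=j\mid H\}\big]=\E_U\,p_U^Tfq_U=\tr[\rho\sigma].
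\end{equation}

\emph{Variance.}
Let $y:=\max\{\alpha(p_U),\alpha(q_U)\}$.
Both signals are nonnegative, so
\begin{equation}
\E y\le\tr[\rho^2]+\tr[\sigma^2]\le2,\qquad \E y^2\le2B\le2\cdot2^L.
\label{eq:y}
\end{equation}
On either platform, the noise divided by $m_i$ is at most $\theta2^i/32$.
Eq.~\eqref{eq:cross} therefore gives $\E[(\bX^{[j]})^2\mid H]\le(y+\theta2^j)^2$.
As the rounds are independent,
\begin{equation}
\Var(\hat\omega)\le\frac1N\sum_{j=0}^L2^{-j}\,\E\bY_j^2\le\frac2N\,\E G,
\qquad G:=2^{-J}y^2+\theta^22^J.
\label{eq:G}
\end{equation}

Call the imaginary round \emph{good} if, for every $i\in\{1,\dots,L\}$ and on both platforms, the median in test $i$ differs from that platform's signal $\alpha$ by at most $\alpha/2+\theta2^{i-1}$.
By Eq.~\eqref{eq:self} and a union bound,
\begin{equation}
\Pr\{\text{not good}\mid H\}\le2Le^{-R/8}\le2^Le^{-2L}\le2^{-L}.
\end{equation}
We always have $G\le y^2+\theta^22^L$, and the right-hand side is a function of $H$.
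Hence
\begin{equation}
\E[G\,\ind\{\text{not good}\}]\le2^{-L}\E y^2+\E\theta^2\le3+\kappa.
\label{eq:bad}
\end{equation}

Now suppose that the round is good.
If $J<L$, then test $J+1$ does not fire, so $y/2-\theta2^J<2^{J+1}$ and $y\le6\theta2^J$.
Whether or not $J=L$, it follows that
\begin{equation}
G\le2^{-L}y^2+37\,\theta^22^J.
\end{equation}
If $\theta=1$ and $J\ge1$, then test $J$ fires, so $2^J\le3y/2+2^{J-1}$, that is, $2^J\le3y$.
Including the cases $J=0$ and $\theta>1$, we obtain
\begin{equation}
\theta^22^J\le1+3y+2^L\theta^2\,\ind\{\theta>1\}.
\end{equation}
With Eq.~\eqref{eq:y}, this gives $\E[G\,\ind\{\text{good}\}]\le2+37(7+\kappa)$.
Adding Eq.~\eqref{eq:bad} yields $\E G\le264+38\kappa$, and Eq.~\eqref{eq:G} gives the stated variance.

\emph{Cost.}
By Eq.~\eqref{eq:batch}, Step~2 of a round of level $j$ uses at most $m_j+R\sum_{i=j}^Lm_i\le34(2R+1)h/2^j$ copies.
Multiplying by $2^jN$, taking expectations and summing over the $L+1$ levels completes the proof.
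\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $N:=\lceil5440/\varepsilon^2\rceil$.
If $\kappa\le2$, then Lemma~\ref{lem:variance} gives $\Var(\hat\omega)\le680/N$, and so $|\hat\omega-\tr[\rho\sigma]|>\varepsilon$ with probability at most $1/8$.

\emph{Fixed rule.}
Here $h\ge B$ is deterministic.
Since $r\ge1$,
\begin{equation}
\theta^2\,\ind\{\theta>1\}\le\frac{s(p_U)^{2r}+s(q_U)^{2r}}{h^{2r}},
\qquad\text{so}\qquad
\kappa\le\frac{2^L\cdot2A_r}{2BA_r}\le2 .
\end{equation}
The number of copies is deterministic and is $\cO(L^2Nh)$.
The median of $\cO(\log(2/\delta))$ independent runs has failure probability at most $\delta$.

\emph{Pilot rule.}
From $B\le2^n$ and $A_1\le4^n$ we get $B\le\Lambda\le2^n$, and in particular $h\ge B$.
Fix $U$ and one platform, and let $s$ be its noise with respect to $f$.
The entrywise square $f^2$ is positive semidefinite by the Schur product theorem.
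With respect to $f^2$, the signal is $s^2$, and the noise is at most $2^ns$ because $|f|\le2^n$.
Applying Eq.~\eqref{eq:self} to $f^2$ shows that, with probability at least $1-e^{-R/8}\ge1-2^{-L}$,
\begin{equation}
T\ge\frac{s^2}{2}-\frac{s\Lambda}{4}.
\end{equation}
If $s>\Lambda$, this implies $T\ge s^2/4$ and hence $h\ge s$.
If $s\le\Lambda$, then $h\ge s$ always.
Thus $\Pr\{h<s\mid U\}\le2^{-L}$.
Using $h\ge\Lambda$, we find
\begin{equation}
\kappa\le\frac{2^L}{\Lambda^2}\,\E\Big[s(p_U)^2\,\ind\{h_\rho<s(p_U)\}+s(q_U)^2\,\ind\{h_\sigma<s(q_U)\}\Big]\le\frac{2A_1}{\Lambda^2}\le2 .
\end{equation}

The pilot statistics are nonnegative, so their median is at most twice their average.
Hence $\E[T\mid U]\le2s^2$ and $\E h^2\le\Lambda^2+8A_1\le9\Lambda^2$.
By Lemma~\ref{lem:variance}, Step~2 costs $\cO(L^2N\Lambda)$ copies in expectation.
There are fewer than $2^{L+1}N\le4BN$ rounds, and each has at most $65R\,2^n/\Lambda$ pilot shots.
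Since $2^nB\le\Lambda^2$, the pilots cost at most $260RN\Lambda$ copies in total.
The expected cost on each platform is therefore at most an explicit number $M_0=\cO(L^2N\Lambda)$ that does not depend on the states.

Finally, let a platform abort the run if it would exceed $16M_0$ copies, in which case the output is $0$.
By Markov's inequality, each platform aborts with probability at most $1/16$.
A run thus fails with probability at most $1/8+2/16=1/4$.
Taking the median of $\cO(\log(2/\delta))$ independent runs proves Eq.~\eqref{eq:pilotbound}.
\end{proof}

\section{Moments of Block and Brickwork Ensembles}
\label{app:brickwork}

The calculation below uses the third-moment operator familiar from classical shadows~\cite{hkp}; see~\cite{chokim} for block Clifford measurements and~\cite{hwx} for $k=1$.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Conjugation by $W$ maps states to states and preserves $\tr[\rho\sigma]$.
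By conditioning on $W$, we may assume $W=I$.
Put $D:=2^k$.
On one block, the matrix with entries $(D+1)\delta_{a,b}-1$ has diagonal entries $D$ and eigenvalues $1$ and $D+1$.
So $f_k$ is positive semidefinite with diagonal entries $2^n$.

Let $V_c$ be the gate on block $c$, and put $v_a:=V_c^\dagger\ket a\!\bra aV_c$.
The Clifford group is a unitary $3$-design~\cite{webb,zhu3}, so
\begin{equation}
\E v_a=\frac ID,\qquad \E v_a^{\ox2}=\frac{I+\bS}{D(D+1)},\qquad \E v_a^{\ox3}=\frac{6\,\Pi}{D(D+1)(D+2)}.
\end{equation}
Here $\bS$ swaps two copies of the block, and $\Pi$ projects onto the symmetric subspace of three copies.
It follows that
\begin{align}
\E\sum_{a,b}[(D+1)\delta_{a,b}-1]\,v_a\ox v_b&=\bS,\\
\E\sum_{a,b}[(D+1)\delta_{a,b}-1]^2\,v_a\ox v_b&=DI+(D-1)\bS.
\end{align}
Take tensor products over the independent blocks.
The first identity gives admissibility.
The second operator has norm $2D-1$, so $\E s(p_U)^2\le(2D-1)^{n/k}$.

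Let $g_U:=f_kp_U$.
Then
\begin{equation}
p_U(\ba)=\tr\Big[\rho\bigotimes_cv_{\ba_c}\Big],\qquad g_U(\ba)=\tr\Big[\rho\bigotimes_c\big((D+1)v_{\ba_c}-I\big)\Big].
\end{equation}
Since $\alpha(p_U)=\sum_{\ba}p_U(\ba)g_U(\ba)$, Jensen's inequality gives
\begin{equation}
\E\,\alpha(p_U)^2\le\E\sum_{\ba}p_U(\ba)g_U(\ba)^2=\tr\big[\rho^{\ox3}K^{\ox n/k}\big],
\end{equation}
where
\begin{equation}
K:=\E\sum_av_a\ox\big((D+1)v_a-I\big)^{\ox2}=\frac{6(D+1)}{D+2}\,\Pi-I-\bS_{12}-\bS_{13}.
\end{equation}
Decompose three copies of the block under permutations of the copies.
On the symmetric subspace, $K=3D/(D+2)=\beta_k$.
On the antisymmetric subspace, $K=1$.
On the remaining component, $\bS_{12}+\bS_{13}+\bS_{23}=0$, so $K=\bS_{23}-I$, with eigenvalues $0$ and $-2$.
For $k\ge2$ we have $\beta_k\ge2$.
Hence $\|K\|=\beta_k$ and $\E\,\alpha(p_U)^2\le\beta_k^{\,n/k}$.
\end{proof}

\section{Proofs for DIPE with Clifford Ensembles}
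\label{app:clifford}

\subsection{The Sharp Fourth Moment}

\begin{proof}[Proof of Theorem~\ref{thm:fourth}]
For $\bm w\in\{X,Y,Z\}^n$ and $S\subseteq\{1,\dots,n\}$, let $w_S$ be the Pauli operator that equals $w_i$ on each qubit $i\in S$ and $I$ elsewhere.
For any $n$-qubit operator $O$, define a vector $\Phi_{\bm w}(O)\in\mathbb C^{2^n}$, linear in $O$, by
\begin{equation}
\Phi_{\bm w}(O)_S:=2^{-n/2}\,3^{|S|/2}\tr[w_SO].
\end{equation}
A random local Clifford unitary measures qubit $i$ in the eigenbasis of $w_i$, with $\bm w$ uniform.
Since $3\delta_{a,b}-1=(1+3(-1)^{a+b})/2$, we have
\begin{equation}
p_U^Tf_1q_U=\langle\Phi_{\bm w}(\rho),\Phi_{\bm w}(\sigma)\rangle .
\label{eq:Phi}
\end{equation}
We claim that, for all vectors $\psi,\phi\in(\mathbb C^2)^{\ox n}$,
\begin{equation}
\E_{\bm w}\big\|\Phi_{\bm w}(\ket\psi\!\bra\phi)\big\|^4\le(3/2)^n\,\|\psi\|^4\|\phi\|^4.
\label{eq:claim}
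\end{equation}
For $n=0$ the vectors are scalars and equality holds.
Let $n\ge1$, assume the claim for $n-1$ qubits, and put $C:=(3/2)^{n-1}$.
By homogeneity we may take $\psi$ and $\phi$ to be unit vectors.
Let $O:=\ket\psi\!\bra\phi$.

\emph{Step 1: averaging over the first qubit.}
Write $\bm w=(w,\bm u)$ with $\bm u\in\{X,Y,Z\}^{n-1}$.
For $P\in\{I,X,Y,Z\}$, put
\begin{equation}
O_P:=\tr_1[(P\ox I)O],\qquad \gamma_P:=\tfrac12\|\Phi_{\bm u}(O_P)\|^2 .
\end{equation}
Splitting the sets $S$ according to whether they contain $1$ gives $\|\Phi_{\bm w}(O)\|^2=\gamma_I+3\gamma_w$.
The left-hand side of Eq.~\eqref{eq:claim} is therefore $\E_{\bm u}Q$, where
\begin{equation}
Q:=\gamma_I^2+2\gamma_I(\gamma_X+\gamma_Y+\gamma_Z)+3(\gamma_X^2+\gamma_Y^2+\gamma_Z^2).
\end{equation}

\emph{Step 2: one inequality for each axis.}
Fix $w\in\{X,Y,Z\}$, let $w'$ and $w''$ be the other two Pauli matrices, and define
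\begin{equation}
Q_w:=(\gamma_I+\gamma_w)^2+(\gamma_{w'}+\gamma_{w''})^2+(\gamma_{w'}-\gamma_{w''})^2 .
\end{equation}
Let $\ket+$ be a unit $+1$ eigenvector of $w$, and let $\ket-:=w'\ket+$, which is a $-1$ eigenvector.
Expand $\ket\psi=\sum_{a=\pm}\ket a\ket{\psi_a}$ and $\ket\phi=\sum_{b=\pm}\ket b\ket{\phi_b}$, and put $v_{ab}:=\Phi_{\bm u}(\ket{\psi_a}\!\bra{\phi_b})$.
Since $O_P=\sum_{a,b}\bra bP\ket a\,\ket{\psi_a}\!\bra{\phi_b}$,
\begin{align}
\Phi_{\bm u}(O_I)&=v_{++}+v_{--}, & \Phi_{\bm u}(O_w)&=v_{++}-v_{--},\\
\Phi_{\bm u}(O_{w'})&=v_{+-}+v_{-+}, & \Phi_{\bm u}(O_{w''})&=\pm i\,(v_{+-}-v_{-+}).
\end{align}
The parallelogram law and the Cauchy--Schwarz inequality give
\begin{equation}
Q_w\le\big(\|v_{++}\|^2+\|v_{--}\|^2\big)^2+\big(\|v_{+-}\|^2+\|v_{-+}\|^2\big)^2+4\|v_{+-}\|^2\|v_{-+}\|^2 .
\label{eq:Qw}
\end{equation}
Let $x_w:=\bra\psi w\ox I\ket\psi$ and $y_w:=\bra\phi w\ox I\ket\phi$, and set
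\begin{equation}
z_{ab}:=\|\psi_a\|^2\|\phi_b\|^2=\tfrac14(1+ax_w)(1+by_w).
\end{equation}
By the induction hypothesis and the Cauchy--Schwarz inequality, $\E_{\bm u}\|v_{ab}\|^2\|v_{a'b'}\|^2\le Cz_{ab}z_{a'b'}$ for all signs.
Every coefficient in Eq.~\eqref{eq:Qw} is nonnegative.
With $c_w:=|x_wy_w|$, we conclude that
\begin{align}
\E_{\bm u}Q_w
&\le\frac C4\Big[(1+x_wy_w)^2+(1-x_wy_w)^2+(1-x_w^2)(1-y_w^2)\Big]\notag\\
&=\frac C4\big[3+3c_w^2-x_w^2-y_w^2\big]
\le\frac C4\big[3+c_w(3c_w-2)\big].
\end{align}
In particular, $\E_{\bm u}Q_w\le3C/4$ whenever $c_w\le2/3$.

\emph{Step 3: choosing two axes.}
The triples $(x_w)_w$ and $(y_w)_w$ are Bloch vectors of single-qubit states, so $c_X+c_Y+c_Z\le1$.
Hence at least two axes have $c_w\le1/2$.
Since $Q$ is symmetric in the three axes, we may call these two $X$ and $Y$.
Expanding the squares gives
\begin{equation}
Q_X+Q_Y=2\gamma_I^2+2\gamma_I(\gamma_X+\gamma_Y)+3\gamma_X^2+3\gamma_Y^2+4\gamma_Z^2=Q+(\gamma_I-\gamma_Z)^2 .
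\end{equation}
Thus $\E_{\bm u}Q\le3C/4+3C/4=(3/2)^n$, which proves Eq.~\eqref{eq:claim}.

\emph{Step 4: arbitrary states.}
The map $O\mapsto\E_{\bm w}\|\Phi_{\bm w}(O)\|^4$ is convex, so it is at most $(3/2)^n$ on all mixed states.
Eq.~\eqref{eq:Phi} and two applications of the Cauchy--Schwarz inequality give the bound for every pair $\rho,\sigma$.
For a pure stabilizer product state, $\alpha(p_U)$ is a product of $n$ independent factors, each equal to $2$ with probability $1/3$ and to $1/2$ otherwise.
Each factor has second moment $3/2$, so equality holds.
For a general $1$-block ensemble, condition on $W$ and apply the bound to $W\rho W^\dagger$.
\end{proof}

\subsection{Worst-case Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $D:=2^k$.
By Lemma~\ref{lem:block} and Theorem~\ref{thm:fourth}, for every $k\ge1$ the ensemble is admissible with $f_k$, and we may take $A_1=(2D-1)^{n/k}\le4^n$ and $B=\beta_k^{\,n/k}\le2^n$.
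Moreover,
\begin{equation}
D\beta_k-(2D-1)=\frac{(D-1)(D-2)}{D+2}\ge0,
\end{equation}
so $A_1\le2^nB$.
Since $\beta_k<3$, we have $L=\cO(n/k)$.
The claim now follows from Eq.~\eqref{eq:pilotbound}.
\end{proof}

\subsection{Nonadaptive Protocols}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Average Eq.~\eqref{eq:cross} over $U$.
The Cauchy--Schwarz and Minkowski inequalities give $\E\bX_m^2\le(\sqrt B+\sqrt{A_1}/m)^2$, with $A_1=3^n$ and $B=1.5^n$.
For $m=\lceil2^{n/2}\rceil$ this is at most $4\cdot1.5^n$.
By Chebyshev's inequality, $\lceil4\cdot1.5^n/(\delta\varepsilon^2)\rceil$ unitaries are enough, which gives the stated number of copies.

For the converse, let $\rho=\sigma=\ket0\!\bra0^{\ox n}$.
By Eq.~\eqref{eq:secondmoment},
\begin{equation}
\E[\bX_m^2\mid U]\ge\Big(1-\frac1m\Big)^2\alpha(p_U)^2+\frac{s(p_U)^2}{m^2}.
\end{equation}
If $t_i$ is the $z$ component of the axis measured on qubit $i$, then $\alpha(p_U)=\prod_i(1+3t_i^2)/2$ and $s(p_U)^2=\prod_i(5+3t_i^2)/2$.
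In the Haar case, $t_i$ is uniform on $[-1,1]$.
So $\E s(p_U)^2=3^n$ and $\E\alpha(p_U)^2=b^n$, where $b=3/2$ for Clifford and $b=6/5$ for Haar, in agreement with~\cite{zheng,hwx}.
For $m=1$ we get $m\Var(\bX_m)\ge3^n-1$.
For $m\ge2$ and $b^n\ge8$,
\begin{equation}
m\Var(\bX_m)\ge\frac{3^n}{m}+\frac{m\,b^n}{8}\ge\sqrt{\frac{(3b)^n}{2}}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We bound $A_4$ by induction on $n$.
Condition on the unitaries of qubits $2,\dots,n$.
Let $f'$ be the classical function on these qubits, and let $s'$ be the noise of their marginal outcome distribution.
For $n=1$ we set $f'=s'=1$.
Given the outcome $\ba'$ on these qubits, write the subnormalized state of the first qubit as
\begin{equation}
\tfrac12\big[t(\ba')I+\bm v(\ba')\cdot(X,Y,Z)\big],\qquad \|\bm v(\ba')\|\le t(\ba').
\end{equation}
Suppose that the first qubit is measured along the unit vector $\bm e\in\mathbb R^3$.
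Since $(3\delta_{a,b}-1)^2=(5+3(-1)^{a+b})/2$,
\begin{equation}
s(p_U)^2=\frac52\,s'^2+\frac32\,\bm e^T\Gamma\bm e,\qquad
\Gamma:=\sum_{\ba',\bb'}f'(\ba',\bb')^2\,\bm v(\ba')\bm v(\bb')^T .
\end{equation}
The matrix $\Gamma$ is positive semidefinite because the entrywise square of $f'$ is.
Also $\tr\Gamma\le s'^2$, because $\bm v(\ba')\cdot\bm v(\bb')\le t(\ba')t(\bb')$.
Thus $\Gamma$ is dominated by $s'^2$ times a convex combination of rank-one projectors.
By monotonicity and convexity,
\begin{equation}
\E_{\bm e}\,s(p_U)^8\le\lambda\,s'^8,\qquad
\lambda:=\max_{\|\bm x\|=1}\E_{\bm e}\Big(\frac{5+3(\bm e\cdot\bm x)^2}{2}\Big)^4 .
\end{equation}
Applying the same argument to the reduced state of qubits $2,\dots,n$ shows that we may take $A_4=\lambda^n$.

For the local Clifford ensemble, the expression being maximized is convex in $(x_1^2,x_2^2,x_3^2)$, so its maximum is attained on a coordinate axis.
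For the local Haar ensemble it does not depend on $\bm x$.
The two values are
\begin{equation}
\lambda_{\rm Cl}=\frac{4^4+2(5/2)^4}{3}=\frac{891}{8},\qquad
\lambda_{\rm Haar}=\int_0^1\Big(\frac{5+3t^2}{2}\Big)^4dt=\frac{648}{7}.
\end{equation}
Take $B=(3/2)^n$ from Theorem~\ref{thm:fourth} in the first case, and $B=(4/3)^n$ from~\cite[Theorem~6]{hwx} in the second.
Then $BA_4$ equals $(2673/16)^n$ and $(864/7)^n$, respectively.
In both cases $(BA_4)^{1/8}=\sqrt{c^{\,n}}\ge B$ and $L=\cO(n)$.
The fixed rule of Theorem~\ref{thm:general} with $r=4$ gives the result.
\end{proof}

\section{Lower Bound for a Unitary 2-design Ensemble}
\label{app:design}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Let $\mathbb F$ be the field with $2^n$ elements.
We use the following construction from~\cite{cleve}.
The $n$-qubit Pauli operators, up to phase, can be labeled by $\mathbb F^2$ so that the diagonal ones form the line $\{0\}\times\mathbb F$ and every $g\in\mathrm{SL}_2(\mathbb F)$ is induced by conjugation with a Clifford unitary $U_g$.
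The product of $U_g$, for uniform $g$, with an independent uniform Pauli operator is an exact unitary $2$-design $\cE$.

Every $g$ permutes the $2^n+1$ lines through the origin of $\mathbb F^2$, and the action is transitive.
Each line is therefore a maximal commuting set of Pauli operators, and each $U$ in the support of $\cE$ measures the joint eigenbasis of one line.
The projector onto a joint eigenvector is $2^{-n}$ times a signed sum of the Pauli operators on its line.
Two distinct lines share only the identity, so an eigenvector of one line gives uniform outcomes in the basis of any other line.

Choose a line $\ell$ uniformly at random, and take two orthogonal joint eigenvectors $e_0,e_1$ of $\ell$.
For an independent uniform bit $b$, set $\rho=\ket{e_0}\!\bra{e_0}$ and $\sigma=\ket{e_b}\!\bra{e_b}$.
Then $\tr[\rho\sigma]=1-b$, so the protocol determines $b$ with probability at least $2/3$.

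Couple this run with a run on two maximally mixed states, so that the transcripts agree until the basis of $\ell$ is first used.
The second run is independent of $(\ell,b)$, and we stop it after $2M$ measurements.
It therefore uses $\ell$ with some probability $\eta\le2M/(2^n+1)$.
If it does not use $\ell$, the two runs agree and the guess of $b$ is correct with conditional probability $1/2$.
Hence $2/3\le\eta+(1-\eta)/2$, which gives $\eta\ge1/3$ and $M\ge(2^n+1)/6$.
\end{proof}

\end{document}
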